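# A short proof of the Poisson approximation for best arm identification in rare events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider best arm identification when every arm pays a large reward with a small probability and nothing otherwise. Bhattacharjee, Vijayan and Juneja (2023) showed that the max-min problem governing the sample complexity is then close to a Poisson version that is cheaper to solve. Their proof compares the dual solutions of the two problems case by case. We obtain their approximation theorem in full from one application of the Cauchy–Schwarz inequality, without solving either problem. The argument also gives an explicit relative error bound that is uniform in the sampling weights. As complements, we derive the asymptotics of the optimal weights, correcting two of the five regimes stated in that work, and bound the extra samples that the approximation costs.

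## 1 Introduction

An advertiser comparing several advertisements sees very few sales, although each sale may be valuable. Selecting the most profitable advertisement with error probability at most $\delta$ is a best arm identification (BAI) problem in which nearly every observation is zero. Track and Stop algorithms, which are optimal as $\delta\to0$, repeatedly solve a max-min problem built from Kullback–Leibler (KL) divergences. Over such long runs this is expensive.

Bhattacharjee, Vijayan and Juneja (2023), henceforth BVJ, replace these divergences by divergences between Poisson laws. Their Theorem 1 justifies the replacement, and a simple proof of that theorem is our main purpose. All references to BVJ are to the arXiv version of March 2023.

**Related literature:** Garivier and Kaufmann (2016) gave the max-min lower bound and the Track and Stop algorithm for exponential families. Agrawal, Juneja and Glynn (2020) extended both to nonparametric classes, building on the duality of Honda and Takemura (2010). Optimality conditions for such allocation problems go back to Glynn and Juneja (2004). For rare events, Bhattacharjee and Juneja (2024) study the selection of the design least likely to fail, and Ba, Fan, Glynn and Harrison (2026) prove process-level Poisson limits for Bernoulli bandits.

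The only earlier proof of the approximation theorem that we know is that of BVJ (their Appendices A.1–A.4 and B). It develops Lagrangian duals over a space of measures and rewrites the exact problem in four auxiliary variables. It then shows, in four cases, that the exact and approximate optimizers are close. Lipschitz estimates transfer this to the optimal values.

**Contributions:** We compare the two objectives pointwise. If two laws each put mass at least $1-\theta$ at zero, their KL divergence and its Poisson version agree within a factor $1-\theta$. Such a bound survives minimization and maximization, so no duality, Taylor expansion or stability analysis is needed. The whole proof is in Appendices A and B and uses no result from the bandit literature.

The remaining results are not needed for that proof. Theorem 2 reads the asymptotic weights off a single scalar equation. Theorem 3 combines our relative error bound with the standard analysis of Track and Stop.

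Section 2 sets up the model and states the pointwise inequality. Section 3 treats the approximate problem, Section 4 treats the algorithm, and Section 5 concludes.

## 2 Modelling Framework

There are $K$ arms with laws $p_k$ and means $\mu_k$, where $\mu_1>\mu_i$ for all $i\ne1$. Each arm has a known reward range. With $\kappa$ running over all laws on the range of arm $k$, and $\mu_\kappa$ denoting the mean of $\kappa$, put
$$
\mathcal K^L_{inf}(p_k,x)=\inf_{\mu_\kappa\le x}KL(p_k,\kappa),\qquad
\mathcal K^U_{inf}(p_k,x)=\inf_{\mu_\kappa\ge x}KL(p_k,\kappa).
$$
For $w$ in the probability simplex $\Sigma_K$, and with the convention $0\cdot\infty=0$, let
$$
\mathcal P_i=\inf_{x\in[\mu_i,\mu_1]}\big\{w_1\mathcal K^L_{inf}(p_1,x)+w_i\mathcal K^U_{inf}(p_i,x)\big\},\qquad
V^*=\max_{w\in\Sigma_K}\min_{i\ne1}\mathcal P_i. \tag{1}
$$
An algorithm is $\delta$-correct if it names a wrong arm with probability at most $\delta$. Such an algorithm needs at least $\log(1/(2.4\delta))/V^*$ samples in expectation (Agrawal et al., 2020). We use this fact only as motivation.

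### 2.1 The Rare Event Model

Arm $k$ has a rarity index $\alpha_k>0$ and range $[0,B_k\gamma^{-\alpha_k}]$. For $j=1,\dots,n_k$, it pays $a_{kj}\gamma^{-\alpha_k}$ with probability $p_{kj}\gamma^{\alpha_k}>0$, where the $a_{kj}\in(0,B_k]$ are distinct. Otherwise it pays zero. The parameter $\gamma\in(0,1)$ is small enough that zero has positive probability under every arm. The means $\mu_k=\sum_ja_{kj}p_{kj}>0$ do not depend on $\gamma$.

If $B_k$ is not among the $a_{kj}$, we append $a_{k,n_k+1}=B_k$ with $p_{k,n_k+1}=0$. Unrestricted sums over $j$ include this index. We write $\alpha_{\min}$ and $\alpha_{\max}$ for the extreme rarity indices, and set
$$
M=\frac{\mu_1}{\min_{k,j}a_{kj}}.
$$

### 2.2 The Poisson Form of KL Divergence

The KL divergence between Poisson laws with means $u$ and $v$ is
$$
d(u,v)=u\log(u/v)-u+v,
$$
where $d(0,v)=v$, and $d(u,0)=\infty$ for $u>0$. This function is nonnegative, convex, lower semicontinuous and homogeneous of degree one. It vanishes only when $u=v$.

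**Proposition 1.** *Let $\eta,\kappa$ be probability vectors on $\{0,1,\dots,n\}$, and let $D=\sum_{j\ge1}d(\eta_j,\kappa_j)$. Then $D\le KL(\eta,\kappa)$. If $\eta_0,\kappa_0\ge1-\theta>0$, then also*
$$
(1-\theta)\,KL(\eta,\kappa)\le D.
$$

The proof is in Appendix A.

## 3 The Approximate Lower Bound Problem

For a vector $q\ge0$, let $D_k(q)=\sum_jd(p_{kj},q_j)$. The approximate problem of BVJ is
$$
\mathcal P_{i,a}=\inf_{\substack{q,q'\ge0\\ \sum_ja_{1j}q_j\le\sum_ja_{ij}q'_j}}\big\{w_1\gamma^{\alpha_1}D_1(q)+w_i\gamma^{\alpha_i}D_i(q')\big\},\qquad
V_a^*=\max_{w\in\Sigma_K}\min_{i\ne1}\mathcal P_{i,a}. \tag{2}
$$

**Theorem 1.** *Let $\rho_i=M\gamma^{\min(\alpha_1,\alpha_i)}$ and $\rho=M\gamma^{\alpha_{\min}}$. For all $i\ne1$ and $w\in\Sigma_K$,*
$$
(1-\rho_i)\,\mathcal P_i\le\mathcal P_{i,a}\le\mathcal P_i,\qquad(1-\rho)\,V^*\le V_a^*\le V^*. \tag{3}
$$
*Moreover, the following hold.*

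*(a) As $\gamma\to0$, both $\mathcal P_i$ and $\mathcal P_{i,a}$ are $O(\gamma^{\max(\alpha_1,\alpha_i)})$, uniformly in $w$.*

*(b) As $\gamma\to0$, $\mathcal P_i/\mathcal P_{i,a}\to1$ uniformly over $w$ with $w_1w_i>0$. If $w_1w_i=0$, both quantities are zero.*

*(c) With $L_{1i}=M^2\log(\mu_1/\mu_i)$ and any $L_i\ge0$, including $L_i=0$,*
$$
|\mathcal P_i-\mathcal P_{i,a}|\le L_{1i}w_1\gamma^{\min(2\alpha_1,\alpha_1+\alpha_i)}+L_iw_i\gamma^{\min(2\alpha_i,\alpha_1+\alpha_i)}.
$$

*(d) With the same constants,*
$$
|V^*-V_a^*|\le\max_{i\ne1}\max\big(L_{1i}\gamma^{\min(2\alpha_1,\alpha_1+\alpha_i)},\,L_i\gamma^{\min(2\alpha_i,\alpha_1+\alpha_i)}\big).
$$

Parts (a)–(d) are Theorem 1 of BVJ, here with explicit constants. The proof, in Appendix B, applies Proposition 1 to laws on the reward values of arm $k$. Any such law with mean at most $\mu_1$ has mass at most $M\gamma^{\alpha_k}$ away from zero.

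The relative bound (3) says more than (d). BVJ's bound on $|V^*-V_a^*|$ has order $\gamma^{2\alpha_{\min}}$, which is not small compared with $V^*$ when $\alpha_{\max}\ge2\alpha_{\min}$. From (3) and (a) we get $V_a^*/V^*\to1$ and $V^*-V_a^*=O(\gamma^{\alpha_{\max}+\alpha_{\min}})$ for all rarity indices.

### 3.1 Solving the approximate problem

The Poisson cost of moving the mean of arm $k$ to $x\ge 0$ is
$$
F_k(x)=\min\Big\{D_k(q):q\ge0,\ \sum_ja_{kj}q_j=x\Big\}. \tag{4}
$$
It does not depend on $\gamma$. Writing $u_k=w_k\gamma^{\alpha_k}$, we show in Step 1 of Appendix B that
$$
\mathcal P_{i,a}=\min_{x\in[\mu_i,\mu_1]}\{u_1F_1(x)+u_iF_i(x)\}. \tag{5}
$$
Label the arms so that $\mu_2=\max_{i\ne1}\mu_i$, and put $Y_i=F_1(\mu_i)$. Then $Y_2\le Y_i$ for $i\ge3$, strictly if $\mu_i<\mu_2$.

**Definition 1.** We write $f\simeq g$ if $f/g$ converges to a limit in $(0,\infty)$. This implies $f=\Theta(g)$.

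**Lemma 1.** *Each $F_k$ is continuously differentiable on $(0,\infty)$. For $i\ne1$, the function*
$$
y_i(x)=F_1(x)-F_1'(x)F_i(x)/F_i'(x)
$$
*is a decreasing bijection from $(\mu_i,\mu_1)$ onto $(0,Y_i)$. At $y=y_i(x)$, define*
$$
R_i(y)=-F_1'(x)/F_i'(x),\qquad H_i(y)=F_1(x)/F_i(x).
$$
*Both functions are positive and continuous on $(0,Y_i)$, with finite positive one-sided derivatives. At the endpoints,*
$$
\begin{aligned}
&R_i(y)\simeq y, && H_i(y)\simeq y^2 &&\text{as } y\downarrow0,\\
&R_i(y)\simeq(Y_i-y)^{-1}, && H_i(y)\simeq(Y_i-y)^{-2} &&\text{as } y\uparrow Y_i.
\end{aligned} \tag{6}
$$

The proof is in Appendix C. The next lemma is the analogue of Theorem 5 of Garivier and Kaufmann (2016); see also Section 3.1 of BVJ. Let $\Delta_k=\alpha_{\max}-\alpha_k$ and $c_k=\gamma^{\Delta_k}$.

**Lemma 2.** *There is a unique $y^*\in(0,Y_2)$ with*
$$
\sum_{i\ne1}c_iH_i(y^*)=c_1. \tag{7}
$$
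*Problem (2) has a unique maximizer $w^*$, and it is proportional to*
$$
\big(c_1,\ c_2R_2(y^*),\ \dots,\ c_KR_K(y^*)\big). \tag{8}
$$

*Proof.* By Lemma 1, the left side of (7) increases continuously from $0$ to $\infty$ on $(0,Y_2)$. Let $x_i$ solve $y_i(x_i)=y^*$. By (5), every $w$ satisfies
$$
\mathcal P_{i,a}\le u_1F_1(x_i)+u_iF_i(x_i).
$$
The objective in (5) is convex, so equality holds exactly when its derivative vanishes at $x_i$. This means $u_i=R_i(y^*)u_1$, and the value is then $u_1y^*$. Multiplying by $c_i/F_i(x_i)$, summing, and using (7) gives
$$
\Big(\sum_{i\ne1}\frac{c_i}{F_i(x_i)}\Big)\min_{i\ne1}\mathcal P_{i,a}\le\sum_{k=1}^Kc_ku_k=\gamma^{\alpha_{\max}}.
$$
Equality holds exactly when $u_i=R_i(y^*)u_1$ for all $i\ne1$. Since $w_k$ is proportional to $c_ku_k$, this is (8). ∎

Let $I=\{i\ne1:\Delta_i=0\}$ and $\zeta=\sum_{i\in I}H_i(Y_2)$, with $H_2(Y_2)=\infty$. This is the quantity $\zeta$ of BVJ's Appendix C, in our notation.

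**Theorem 2.** *Assume, as BVJ do, that $\mu_2>\mu_i$ for $i\ge3$. As $\gamma\to0$, we have $w_k^*\simeq\gamma^{\Delta_k}$ for every $k$, with only the following exceptions.*

*(i) If $\Delta_1>0$, then $w_1^*\simeq\gamma^{\Delta_1/2}$.*

*(ii) If $\Delta_1=0$ and $\zeta<1$, then $w_2^*\simeq\gamma^{\Delta_2/2}$.*

*(iii) If $\Delta_1=0$ and $\zeta=1$, then $w_2^*\simeq\gamma^{\Delta_2-\sigma}$, where*
$$
\sigma=\min\big(\{\Delta_2/3\}\cup\{\Delta_i:i\ge3,\ \Delta_i>0\}\big).
$$

*Proof.* See Appendix C. ∎

### 3.2 Discussion of Theorem 2

Cases 1, 2 and 3 of BVJ's Theorem 2 are recovered as stated. Case 1 is $\Delta_1>0$. Cases 2 and 3 have $\Delta_1=0$, with $\zeta=0$ and $\zeta=\infty$ respectively.

Their Cases 4 and 5 need correction. As printed, they give $w_2^*$ the exponent $\Delta_2/2$ when $\zeta>1$, and $\Delta_2$ when $\zeta\le1$. The end of their proof has the two conclusions the other way round, which agrees with ours for $\zeta\ne1$. At $\zeta=1$ neither exponent is right, because $\Delta_2/2<\Delta_2-\sigma<\Delta_2$.

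All three situations occur. Take $K=3$ and $\alpha_1=\alpha_3>\alpha_2$. As $\mu_2$ ranges over $(\mu_3,\mu_1)$, the number $\zeta=H_3(F_1(\mu_2))$ takes every positive value. The exponent of $w_2^*$ is $\Delta_2/2$, $2\Delta_2/3$ or $\Delta_2$ according as $\zeta<1$, $\zeta=1$ or $\zeta>1$.

## 4 The Approximate Track and Stop Algorithm

BVJ's algorithm TS(A) works in batches of size $m\ge K$. Let $N_k(t)$ be the number of pulls of arm $k$ up to time $t$, and let $\hat p(t)$ be the empirical instance. The first batch is spread evenly over the arms. A later batch, ending at time $t$, proceeds as follows.

1. While some arm has fewer than $\sqrt t$ pulls, a least sampled arm is pulled. We call these pulls, and those of the first batch, *forced*.
2. The remaining pulls are drawn independently from $w^*(\hat p(t-m))$. Arbitrary weights may be used if the largest empirical mean is tied or some empirical mean is zero.

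Let $k^*$ be the empirically best arm. The algorithm stops and reports $k^*$ at the first batch end $t=\tau_\delta$ at which
$$
Z(t)=\min_{b\ne k^*}\inf_{x\le x'}\big\{N_{k^*}(t)\,\mathcal K^L_{inf}(\hat p_{k^*}(t),x)+N_b(t)\,\mathcal K^U_{inf}(\hat p_b(t),x')\big\}
$$
exceeds $\beta(t,\delta)=\log\frac{K-1}{\delta}+5\log(t+1)+2$.

**Theorem 3.** *TS(A) is $\delta$-correct. With $V_{TS(A)}=\min_{i\ne1}\mathcal P_i(w^*)$,*
$$
\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le\frac1{V_{TS(A)}},
\qquad\text{and}\qquad V_{TS(A)}\ge(1-M\gamma^{\alpha_{\min}})\,V^*.
$$

The last inequality is immediate from (3), since $V_{TS(A)}\ge\min_{i\ne1}\mathcal P_{i,a}(w^*)=V_a^*$. It quantifies the near-optimality that BVJ argue for informally. The other two assertions are their Theorem 3. Appendix D proves them by standard methods, for completeness.

## 5 Conclusion

The Poisson approximation drops one nonnegative term from the KL divergence, namely the term for the zero reward. Cauchy–Schwarz bounds this term by an $O(\gamma^{\alpha_k})$ fraction of the others. The approximation theorem follows, and so does the fact that TS(A) is asymptotically optimal up to a factor $1+O(\gamma^{\alpha_{\min}})$.

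## A Proof of Proposition 1

Both vectors sum to one, so $KL(\eta,\kappa)=d(\eta_0,\kappa_0)+D\ge D$.

For the second claim, discard the indices where both vectors vanish. Put $g=\kappa-\eta$ and $z(t)=\eta+tg$ for $0<t<1$. Then
$$
d(\eta_j,\kappa_j)=\int_{\eta_j}^{\kappa_j}\frac{s-\eta_j}{s}\,ds=\int_0^1\frac{g_j^2}{z_j(t)}\,t\,dt.
$$
This is the familiar representation of relative entropy as an integral of $\chi^2$ terms; see, for example, Nishiyama and Sason (2020). We have $g_0=-\sum_{j\ge1}g_j$ and $z_0(t)\ge1-\theta$, so Cauchy–Schwarz gives
$$
\frac{g_0^2}{z_0(t)}\le\frac{\sum_{j\ge1}z_j(t)}{z_0(t)}\sum_{j\ge1}\frac{g_j^2}{z_j(t)}\le\frac\theta{1-\theta}\sum_{j\ge1}\frac{g_j^2}{z_j(t)}.
$$
Integrating against $t\,dt$ yields $d(\eta_0,\kappa_0)\le\frac{\theta}{1-\theta}D$. Hence $KL(\eta,\kappa)\le D/(1-\theta)$. ∎

## B Proof of Theorem 1

**Step 1: The two means may be taken equal.** The minimum in (4) is attained, because $D_k$ is lower semicontinuous and the feasible set is compact. It is finite for $x>0$, as one sees from $q_j=p_{kj}x/\mu_k$. Thus $F_k$ is convex, nonnegative, continuous on $(0,\infty)$, and zero only at $\mu_k$. In particular, it increases as $x$ moves away from $\mu_k$.

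By (2), $\mathcal P_{i,a}=\inf_{x\le x'}\{u_1F_1(x)+u_iF_i(x')\}$. Replacing both $x$ and $x'$ by the point of $[\mu_i,\mu_1]$ nearest to $x$ increases neither term. This proves (5).

**Step 2: Comparison for one arm.** Fix $x\in[\mu_i,\mu_1]$, and write $\mathcal K_1(x)=\mathcal K^L_{inf}(p_1,x)$ and $\mathcal K_i(x)=\mathcal K^U_{inf}(p_i,x)$. Let $k\in\{1,i\}$. When $\gamma^{\alpha_k}\sum_jq_j\le1$, let $\kappa_q$ be the law with mass $q_j\gamma^{\alpha_k}$ at each $a_{kj}\gamma^{-\alpha_k}$ and the remaining mass at zero. Its mean is $\sum_ja_{kj}q_j$. By homogeneity, the quantity $D$ of Proposition 1 for the pair $(p_k,\kappa_q)$ is $\gamma^{\alpha_k}D_k(q)$.

Take any $\kappa$ feasible for $\mathcal K_k(x)$. Move its mass outside $\operatorname{supp}(p_k)$ to $0$ if $k=1$, and to $B_i\gamma^{-\alpha_i}$ if $k=i$. This preserves feasibility and does not increase $KL(p_k,\kappa)$. The result is a law $\kappa_q$, and $x$ lies between its mean and $\mu_k$. Hence $D_k(q)\ge F_k(x)$, and the first part of Proposition 1 gives
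$$
\gamma^{\alpha_k}F_k(x)\le\mathcal K_k(x). \tag{9}
$$

Conversely, suppose $\rho_i<1$ and let $q$ attain $F_k(x)$. Since $x\le\mu_1$ and $\mu_k\le\mu_1$, both $\sum_jq_j$ and $\sum_jp_{kj}$ are at most $M$. So $\kappa_q$ is a law with mean $x$, and both $\kappa_q$ and $p_k$ have mass at least $1-\rho_i$ at zero. The second part of Proposition 1 gives
$$
(1-\rho_i)\,\mathcal K_k(x)\le\gamma^{\alpha_k}F_k(x). \tag{10}
$$

**Step 3: Reading off the bounds.** For arm 1, the choice $q_j=p_{1j}\mu_i/\mu_1$ gives a law $\kappa_q$ with mean $\mu_i$ and more mass at zero than $p_1$. Taking $x=\mu_i$ in (1), we obtain
$$
\mathcal P_i\le w_1KL(p_1,\kappa_q)\le w_1M\gamma^{\alpha_1}\log(\mu_1/\mu_i). \tag{11}
$$
Multiply (9) and (10) by $w_k$, add over $k\in\{1,i\}$, and minimize over $x$. By (1) and (5), this gives $(1-\rho_i)\mathcal P_i\le\mathcal P_{i,a}\le\mathcal P_i$. The left inequality is trivial when $\rho_i\ge1$. Since $\rho_i\le\rho$, taking $\max_w\min_i$ completes (3).

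(a) By (5), $\mathcal P_{i,a}\le\min\{\gamma^{\alpha_1}F_1(\mu_i),\gamma^{\alpha_i}F_i(\mu_1)\}$. By (3), $\mathcal P_i\le2\mathcal P_{i,a}$ once $\rho_i\le1/2$.

(b) If $w_1w_i>0$, the minimum in (5) is positive, since $F_1$ and $F_i$ have no common zero. So $1\le\mathcal P_i/\mathcal P_{i,a}\le(1-\rho_i)^{-1}$ whenever $\rho_i<1$. If $w_1w_i=0$, an endpoint of $[\mu_i,\mu_1]$ gives the value zero in both (1) and (5).

(c) By (3) and (11),
$$
0\le\mathcal P_i-\mathcal P_{i,a}\le\rho_i\mathcal P_i\le M^2\log(\mu_1/\mu_i)\,w_1\gamma^{\alpha_1+\min(\alpha_1,\alpha_i)}.
$$

(d) This follows from the last display and $|V^*-V_a^*|\le\sup_w\max_{i\ne1}|\mathcal P_i-\mathcal P_{i,a}|$. ∎

## C Proofs of Lemma 1 and Theorem 2

### C.1 Proof of Lemma 1

On $(-\infty,1/\max_{j\le n_k}a_{kj})$, the function $\ell\mapsto\sum_{j\le n_k}a_{kj}p_{kj}/(1-\ell a_{kj})$ has positive derivative and range $(0,\infty)$. Let $\ell_k$ be its smooth inverse, so that $\ell_k(\mu_k)=0$. Put $\lambda_k=\min(\ell_k,1/B_k)$.

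For $u>0$ and $s<1$, we have $d(u,v)\ge sv+u\log(1-s)$, with equality at $v=u/(1-s)$. Also $d(0,v)\ge sv$ for $s\le1$. Summing these with $s=\lambda_k(x)a_{kj}$ gives, for all $x,x'>0$,
$$
F_k(x')\ge\lambda_k(x)\,x'+\sum_{j\le n_k}p_{kj}\log\big(1-\lambda_k(x)a_{kj}\big). \tag{12}
$$
Equality holds at $x'=x$. To see this, take $q_j=p_{kj}/(1-\lambda_k(x)a_{kj})$ for $j\le n_k$, and supply any missing mean at $B_k$. Mean is missing only if $\ell_k(x)>1/B_k$. In that case $B_k$ is the appended point and $s=1$ there.

Thus $\lambda_k$ is a continuous subgradient of $F_k$, and so $F_k'=\lambda_k$. It follows that $F_k'$ is nondecreasing, has the sign of $x-\mu_k$, and is smooth apart from at most one corner. Moreover, $F_k$ is smooth with $F_k''>0$ on an open interval containing $(0,\mu_k]$.

On $(\mu_i,\mu_1)$, put $r=-F_1'/F_i'>0$, so that $y_i=F_1+rF_i$. With one-sided derivatives at the corner,
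$$
r'=\frac{F_1'F_i''-F_1''F_i'}{(F_i')^2}<0,\qquad y_i'=r'F_i<0,\qquad(F_1/F_i)'<0.
$$
This proves the assertions on monotonicity and derivatives.

As $e=\mu_1-x\downarrow0$, we have $F_1\simeq e^2$ and $-F_1'\simeq e$. Hence $r\simeq e$, $y_i\simeq e$ and $F_1/F_i\simeq e^2$.

As $e=x-\mu_i\downarrow0$, we have $F_i\simeq e^2$, $F_i'\simeq e$ and $F_i/F_i'=e/2+o(e)$. Hence $r\simeq e^{-1}$, $F_1/F_i\simeq e^{-2}$ and
$$
y_i=Y_i+\tfrac12F_1'(\mu_i)\,e+o(e),\qquad\text{where } F_1'(\mu_i)<0.
$$
These expansions give the range of $y_i$ and (6). ∎

### C.2 Proof of Theorem 2

**Case $\Delta_1>0$.** The set $I$ is nonempty, and (7) gives $H_i(y^*)\le c_1\to0$ for $i\in I$. So $y^*\to0$. By (6) and (7), $(y^*)^2\simeq c_1$, and therefore $R_i(y^*)\simeq\sqrt{c_1}$ for all $i\ne1$. Divide (8) by $\sqrt{c_1}$. The first entry becomes $\sqrt{c_1}$, the $i$th is $\simeq c_i$, and their sum has a finite positive limit. This proves the theorem when $\Delta_1>0$.

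From now on $c_1=1$. With $H=\sum_{i\in I}H_i$, equation (7) reads
$$
1-H(y^*)=\sum_{i:\,\Delta_i>0}c_iH_i(y^*). \tag{13}
$$
The right side is nonnegative. It tends to zero along any sequence $\gamma\to0$ on which $y^*$ stays away from $Y_2$.

**Case $\zeta>1$.** There is a unique $y_0\in(0,Y_2)$ with $H(y_0)=1$. Equation (13) gives first $y^*\le y_0$, and then $y^*\to y_0$. Every $R_i(y^*)$ therefore has a finite positive limit, and $w_k^*\simeq c_k$ for all $k$.

**Case $\zeta\le1$.** Here $\Delta_2>0$, and $H$ is nondecreasing with $H<1$ on $(0,Y_2)$. So (13) forces $s=Y_2-y^*\to0$. For $i\ge3$, both $R_i(y^*)$ and $H_i(y^*)$ have finite positive limits, because $Y_2<Y_i$. By (6), $R_2(y^*)\simeq s^{-1}$ and $H_2(y^*)\simeq s^{-2}$.

If $\zeta<1$, then (13) gives $c_2H_2(y^*)\to1-\zeta$. Hence $s\simeq\gamma^{\Delta_2/2}$.

If $\zeta=1$, put $z=s\gamma^{-\sigma}$. Then (13) becomes $A_1z=A_2z^{-2}+A_3$, where
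$$
A_1=\frac{1-H(y^*)}s,\qquad A_2=\gamma^{\Delta_2-3\sigma}s^2H_2(y^*),\qquad A_3=\sum_{i\ge3,\ \Delta_i>0}\gamma^{\Delta_i-\sigma}H_i(y^*).
$$
These coefficients have finite limits $\bar A_1,\bar A_2,\bar A_3\ge0$. The first is the left derivative of $H$ at $Y_2$, which is positive. The choice of $\sigma$ ensures $\bar A_2+\bar A_3>0$. The function $\bar A_1z-\bar A_2z^{-2}-\bar A_3$ is strictly increasing and changes sign on $(0,\infty)$, so $z$ converges to its zero. Hence $s\simeq\gamma^\sigma$.

In both subcases $c_2R_2(y^*)\simeq c_2/s\to0$, and the sum of the entries of (8) has a finite positive limit. Therefore $w_2^*\simeq c_2/s$, and $w_k^*\simeq c_k$ for $k\ne2$. ∎

## D Proof of Theorem 3

**$\delta$-correctness.** We use the mixture martingale method of Agrawal, Koolen and Juneja (2021), with the bound of Cover and Ordentlich (1996); see also Orabona and Jun (2021). Honda and Takemura (2010) show that, for a law $\eta$ on $[0,B]$ and $0<x<B$,
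$$
\mathcal K^U_{inf}(\eta,x)=\max_{\lambda\in[0,1]}\mathbb E_{X\sim\eta}\log(1-\lambda+\lambda\xi),\qquad\xi=\frac{B-X}{B-x}.
$$
By reflection, the same formula holds for $\mathcal K^L_{inf}$ with $\xi=X/x$.

Suppose TS(A) reports $b\ne1$ at time $t$. Comparing with arm 1 at $(x,x')=(\mu_b,\mu_1)$ in $Z(t)$ gives
$$
N_b(t)\,\mathcal K^L_{inf}(\hat p_b(t),\mu_b)+N_1(t)\,\mathcal K^U_{inf}(\hat p_1(t),\mu_1)>\beta(t,\delta). \tag{14}
$$
The exponential of each summand is $\max_\lambda W(\lambda)$, where $W(\lambda)=\prod_{s\le n}(1-\lambda+\lambda\xi_s)$. Here $n$ counts the pulls of the arm, and the $\xi_s$ are i.i.d., nonnegative and of mean one. The polynomial $W$ is a nonnegative combination of the terms $\lambda^j(1-\lambda)^{n-j}$, and
$$
\lambda^j(1-\lambda)^{n-j}\le\binom nj^{-1}=(n+1)\int_0^1v^j(1-v)^{n-j}\,dv.
$$
So $\max W\le(n+1)\int_0^1W$.

The product of the integrals for arms $b$ and $1$ is a nonnegative martingale in $t$ with mean one. On (14) it exceeds $e^{\beta(t,\delta)}/(t+1)^2\ge(K-1)/\delta$. Ville's inequality and a union bound over $b$ show that the error probability is at most $\delta$.

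**Sample complexity.** We follow the scheme of Garivier and Kaufmann (2016), letting the sampling rule run forever. Empirical instances close to $p$ have the same support and the same best arm as $p$. When arm 1 is empirically best, the projection in Step 1 of Appendix B gives $Z(t)=t\min_{i\ne1}\mathcal P_i$, evaluated at the instance $\hat p(t)$ and the weights $N(t)/t$.

We need two continuity facts. First, by (5) and the equality case of (12), $\mathcal P_{i,a}$ is jointly continuous in $w$ and the $p_{kj}$. The unique maximizer $w^*$ is therefore continuous at $p$. Second, $\mathcal P_i$ is jointly lower semicontinuous. Indeed, it is the minimum of the lower semicontinuous function $w_1KL(p_1,\kappa)+w_iKL(p_i,\kappa')$ over the fixed, weakly compact set $\{\mu_\kappa\le\mu_{\kappa'}\}$.

There are $O(\sqrt t)$ forced pulls up to time $t$. If some pull in $(t/2,t]$ is unforced, every arm has at least $\sqrt{t/2}$ pulls at time $t$. Otherwise every arm has at least $\lfloor t/(2K)\rfloor$. So $\min_kN_k(t)\ge\sqrt{t/2}$ for all large $t$.

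Fix $0<v<V_{TS(A)}$ and a small $\varepsilon>0$. For a batch end $t$, let $G_t$ be the event that both of the following hold.

- At every batch end $s\in[\varepsilon t,t]$, $\|\hat p(s)-p\|_\infty\le\varepsilon$.
- For each arm, the number of its unforced pulls up to time $t$ is within $\varepsilon t$ of the sum of their conditional probabilities.

Hoeffding's inequality, with a union bound over the sample counts, controls the first condition. Azuma's inequality controls the second. Together they give $\sum_t\mathbb P(G_t^c)<\infty$. On $G_t$,
$$
\|N(t)/t-w^*\|_\infty\le2\varepsilon+\omega(\varepsilon)+O(t^{-1/2}),
$$
where $\omega$ is the modulus of continuity of $w^*$ at $p$. For small $\varepsilon$ and large $t$, lower semicontinuity then gives $Z(t)>vt$ on $G_t$.

Let $t_\delta=\sup\{t\ge0:vt\le\beta(t,\delta)\}$, so that $t_\delta/\log(1/\delta)\to1/v$. Then
$$
\mathbb E[\tau_\delta]=m\sum_{l\ge0}\mathbb P(\tau_\delta>lm)\le t_\delta+m+m\sum_{l\ge1}\mathbb P\big(Z(lm)\le vlm\big).
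$$
The last sum is finite and does not depend on $\delta$. Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $v\uparrow V_{TS(A)}$. ∎
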